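\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}

\title{A Short Proof that Attention Generates Every Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention layers can multiply, which sets transformers apart from ReLU networks. Fang, Ouyang, Zhou and Cheng proved that a single-head transformer with $q$ fixed encoder blocks, whose attention retains only the largest score, reproduces any polynomial of degree at most $q$ on a given ball. Their proof combines a multiplication block for bounded inputs with a theorem on expanding polynomials in powers of linear forms. We give a proof that needs neither. Tokens are indexed by words, and each word attends to its own left shift. A one-line induction then shows that the $s$-th block writes down all monomials of degree $s$. The model has the same depth, the same dimensions and the same number of tokens as the original one, and it satisfies both of the original bounds on the number of parameters. In addition, the identity holds on all of $\R^d$, the fully connected layers are not used, and every weight before the output layer is $0$, $1$ or $-1$.
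\end{abstract}

\section{Introduction}

The transformer \cite{vaswani} is now a standard architecture in language and vision, and it is natural to ask what its attention layers add to a classical neural network. One answer is exact multiplication. A ReLU network is piecewise linear, so it can only approximate a product of two inputs, whereas an attention layer forms products by definition.

We recall some results on the expressive power of attention. Yun et al.\ \cite{yun} proved that transformers are universal approximators of sequence-to-sequence maps. Gurevych, Kohler and \c{S}ahin \cite{gks} studied an attention rule in which the largest score multiplies the corresponding value vector, and used it to construct products and piecewise polynomials. Their framework was developed further in \cite{jiao}. Exact arithmetic with ReLU attention appears in \cite{havrilla,hsu,lai}. The subject of this paper is the main theorem of Fang, Ouyang, Zhou and Cheng \cite[Theorem 3.5]{fang}. It states that one head and $q$ untrained encoder blocks suffice to reproduce any polynomial of degree at most $q$ on a ball $\{x\in\R^d:\|x\|\le B\}$, with fewer than $d^{q+1}+qd^q+1$ free parameters and fewer than $d^{q+1}+3qd^q+8q+1$ non-zero entries.

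In the construction of \cite{fang}, every token attends to itself. A token therefore sees a single linear form $\xi\cdot x$ and computes its powers, and a theorem from approximation theory \cite{zhou} is needed to recover a general polynomial from such powers. Each multiplication also requires a bound on the factors, a large offset in the scores, and a fully connected layer that removes the offset.

In this paper we let each token attend to a prescribed token, which is usually a different one. It fetches a monomial from there and multiplies it by its own variable, so the monomials are produced directly. We also keep the data out of the keys, so the choice of the attended token does not depend on the input. Our contributions are the following.
\begin{itemize}
\item We prove the theorem of \cite{fang}, for the same model and with both parameter bounds, from one inner product computation and one induction. The proof cites no other result and contains no estimate on the size of the data.
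\item The construction is independent of $B$ and is exact on all of $\R^d$. Its encoder uses attention only, with weights in $\{0,1,-1\}$.
\item The free parameters are explicit: they are the coefficients of the target polynomial.
\end{itemize}

\section{Transformer Structures}\label{sec:model}

This section recalls the model of \cite[Section 2]{fang}. Throughout, $d$ and $q$ are positive integers, and $\mathcal{P}_q(\R^d)$ is the space of real polynomials of degree at most $q$ in $x=(x_1,\dots,x_d)$.

\subsection{Data Pre-processing}

The model has $n$ tokens, which we index by an ordered set $I$ with $n$ elements. Let $e_i$, $i\in I$, be the standard basis of $\R^n$. A matrix $F\in\R^{n\times d}$, whose rows $\xi_i$ satisfy $\|\xi_i\|\le1$, gives the features $t_i=\xi_i\cdot x$. The $i$-th token is initialized as
\[
z_i=[\,t_i,\ e_i,\ \overbrace{0,\dots,0}^{q},\ 1\,]^\top\in\R^{n+q+2},
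\]
and $\mathcal{F}(x)$ is the matrix with columns $z_i$. We name the coordinates of a general vector of $\R^{n+q+2}$ by
\begin{equation}\label{eq:coordinates}
z=[\,t,\ p,\ r_1,\dots,r_q,\ r_0\,]^\top,\qquad p\in\R^n,
\end{equation}
and call $r_s$ the \emph{$s$-th register}. Thus the constant $1$ at the end of a token is its register $0$.

\subsection{Single-Head Self-Attention Transformer Encoder Blocks}

An encoder block acts on a matrix $Z$ with columns $z_i$, $i\in I$, in two stages. The self-attention layer has weights $W^Q,W^K\in\R^{(n+1)\times(n+q+2)}$ and $W^V\in\R^{(n+q+2)\times(n+q+2)}$. It computes
\begin{equation}\label{eq:attention}
\alpha_i=\big(\langle W^Qz_i,\,W^Kz_j\rangle\big)_{j\in I},
\qquad
\hat z_i=z_i+W^VZ\,\hat m(\alpha_i).
\end{equation}
Here $\hat m:\R^n\to\R^n$, which takes the place of softmax, retains the maximal entry of a vector and replaces the remaining entries by $0$. The maximal entry will always be unique below, so no rule for ties is needed. The fully connected layer then returns
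\[
z_i'=\hat z_i+W_2\,\sigma(W_1\hat z_i+b_1)+b_2,
\]
where $\sigma$ is the ReLU function, $W_1,W_2^\top\in\R^{2\times(n+q+2)}$, $b_1\in\R^2$ and $b_2\in\R^{n+q+2}$. This layer is the identity when its weights and biases vanish.

Let $\mathcal{T}^q(x)$ be the result of applying $q$ encoder blocks, each with its own weights, to $\mathcal{F}(x)$. The output of the model is
\[
\mathcal{C}^q(x)=\beta\cdot\mathbf{concat}\big(\mathcal{T}^q(x)\big)+b,
\qquad \beta\in\R^{n(n+q+2)},\quad b\in\R,
\]
where $\mathbf{concat}$ lists the entries of a matrix as one vector.

\section{Main Results}

We need one lemma. It says that a block can multiply the feature of each token by a register of any prescribed token.

\begin{lemma}\label{lem:block}
Let $\pi:I\to I$ be any map and let $1\le s\le q$. There is an encoder block with the following property. For all inputs
\[
z_i=[\,t_i,\ e_i,\ r_{i,1},\dots,r_{i,q},\ r_{i,0}\,]^\top\in\R^{n+q+2}
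\quad\text{with } r_{i,0}=1\qquad(i\in I),
\]
it adds $t_i\,r_{\pi(i),s-1}$ to $r_{i,s}$ for every $i$ and changes nothing else. Its fully connected layer has zero weights and biases, and its self-attention layer has $2n+4$ non-zero entries, each equal to $\pm1$.
\end{lemma}

\begin{remark}
The inputs need not be bounded, and $\pi$ need not be injective.
\end{remark}

With a suitable choice of $\pi$, the lemma yields the main theorem.

\begin{theorem}\label{thm:main}
Let $d,q\ge1$ and $n=\binom{d+q-1}{q}$. There are a matrix $F\in\R^{n\times d}$ and $q$ single-head encoder blocks, depending only on $d$ and $q$ and with all entries in $\{0,1,-1\}$, such that for every $Q\in\mathcal{P}_q(\R^d)$ some choice of $\beta$ and $b$ gives
\[
\mathcal{C}^q(x)=Q(x)\qquad\text{for all }x\in\R^d.
\]
The free parameters are the coefficients of $Q$, placed at fixed positions of $(\beta,b)$. Their number is
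\[
\binom{d+q}{q}\le qn+1<d^{q+1}+qd^q+1.
\]
The number of non-zero entries of the whole model is at most
\[
n+3qn+4q+1<d^{q+1}+3qd^q+8q+1.
\]
\end{theorem}

\begin{remark}
Restricting to $\|x\|\le B$ gives \cite[Theorem 3.5]{fang}, whose proof uses the same $n$. That paper counts all $nd$ entries of $F$ as free parameters, although its $F$ can also be chosen independently of $Q$. Under that convention our count is $nd+\binom{d+q}{q}$, which never exceeds the count $nd+qn+1$ of the original construction. Both counts are then strictly below $d^{q+1}+qd^q+1$ if $d,q\ge2$, and both equal it if $d=1$ or $q=1$.
\end{remark}

Universality follows as in \cite[Corollary 3.7]{fang}.

\begin{corollary}
For every continuous function $f$ on $[0,1]^d$, the output layers of the models in Theorem \ref{thm:main} can be chosen so that $\|\mathcal{C}^q-f\|_{C([0,1]^d)}\to0$ as $q\to\infty$.
\end{corollary}

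Indeed, the Weierstrass approximation theorem provides polynomials $Q_q\in\mathcal{P}_q(\R^d)$ that converge to $f$ uniformly on $[0,1]^d$, and we take $\mathcal{C}^q=Q_q$.

\section{Comparison and Discussion}

We compare our argument mainly with that of \cite{fang}, which is the only earlier proof of the theorem known to us. That proof has three steps.

\textbf{Step 1.} To multiply two entries $a_i$ and $c_i$ of token $i$, one is placed in the query and the other in the key. The scores are $a_ic_j+2M^2\delta_{ij}$, where $M$ bounds the data and the offset $2M^2$ forces the maximum to occur at $j=i$. The bound $M$ has to be chosen for each block.

\textbf{Step 2.} A fully connected layer removes the offset and leaves $-a_ic_i$. After $q$ blocks, token $i$ holds the powers $(\xi_i\cdot x)^s$, $1\le s\le q$, up to sign.

\textbf{Step 3.} A result of Zhou \cite{zhou} is quoted: there are $\binom{d+q-1}{q}$ unit vectors $\xi_i$ for which these powers, together with the constants, span $\mathcal{P}_q(\R^d)$.

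Two changes make these steps unnecessary. First, we place the second factor in the value instead of the key. The scores of token $i$ become $t_i-1+\delta_{\pi(i),j}$. The data shift all of them equally, so the maximum is at $j=\pi(i)$ for every input, and it equals $t_i$ exactly. There is no bound to track and no offset to remove. Second, we use attention to move products between tokens. The registers then hold the monomials themselves, and Step 3 is replaced by the definition of a polynomial. Table \ref{tab:comparison} summarizes the differences.

\begin{table}[ht]
\centering
\caption{The two constructions. Both have one head, $q$ blocks and $n=\binom{d+q-1}{q}$ tokens.}
\label{tab:comparison}
\medskip
\begin{tabular}{lll}
\toprule
 & Fang et al.\ \cite{fang} & This paper\\
\midrule
Result quoted in the proof & spanning by powers of linear forms & none\\
Domain of exactness & $\|x\|\le B$ & $\R^d$\\
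Weights in the blocks & depend on $B$ & $0,\pm1$\\
Fully connected layers & two ReLU units and a bias & identity\\
Non-zero entries per block & $2n+8$ & $2n+4$\\
Output weights & from an expansion in the $(\xi_i\cdot x)^s$ & coefficients of $Q$\\
\bottomrule
\end{tabular}
\end{table}

Our retained score $t_i$ may be negative, which the definition of $\hat m$ allows. The theorem on a ball does not depend on this feature. If $t-r_0$ is replaced by $t+(B+1)r_0$ in \eqref{eq:weights} below, then all scores are positive for $\|x\|\le B$. The same proof, with the same counts, then produces the monomials in the variables $x_k+B+2$, which also form a basis of $\mathcal{P}_q(\R^d)$.

Several ingredients come from earlier work. The model, and the plan of storing one degree per block, are those of \cite{fang}. The attention rule in \eqref{eq:attention}, its use for exact multiplication, and inputs carrying one-hot positions, constants and working coordinates appear already in \cite[Sections 2 and 5.2]{gks}. Monomials are built with that rule in \cite{jiao}. For ReLU attention, the Interaction Lemma of Havrilla and Liao \cite{havrilla} uses positional codes to multiply entries of chosen tokens, and Hsu et al.\ \cite{hsu} apply it to build monomial features recursively and without error. The approximation results of \cite{gks,jiao,havrilla,hsu} use a growing number of heads, so they do not give the single-head theorem. Finally, obtaining a monomial from one of lower degree is the classical recursion behind Horner's rule, and the left shift of words is the adjacency rule of de Bruijn graphs \cite{debruijn}. What we add is the choice of scores above, and the observation that a single shift map lets one head generate all monomials at once.

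\section{Examples: Generating Polynomial Functions}

We illustrate the construction on the two targets used in the experiments of \cite{fang}. All weights are explicit, so no training is involved.

\paragraph{A quadratic in two variables}
For $d=q=2$ the tokens are the words $11$, $12$ and $22$. The map $\pi$ deletes the first letter of a word and appends the letter $2$. The whole computation is as follows.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$w$ & $\pi(w)$ & $t_w$ & scores $\alpha_w$ in both blocks & $r_{w,1}=t_w\cdot1$ & $r_{w,2}=t_w\,r_{\pi(w),1}$\\
\midrule
$11$ & $12$ & $x_1$ & $(x_1-1,\ x_1,\ x_1-1)$ & $x_1$ & $x_1^2$\\
$12$ & $22$ & $x_1$ & $(x_1-1,\ x_1-1,\ x_1)$ & $x_1$ & $x_1x_2$\\
$22$ & $22$ & $x_2$ & $(x_2-1,\ x_2-1,\ x_2)$ & $x_2$ & $x_2^2$\\
\bottomrule
\end{tabular}
\end{center}
The target $x_1^2+x_2^2$ is read off as $r_{11,2}+r_{22,2}$.

\paragraph{A quintic in ten variables}
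For $d=10$ and $q=5$ there are $n=2002$ tokens. The term $2x_6x_7x_8$ of the second target, for instance, is obtained by giving weight $2$ to register $3$ of the word $(6,7,8,10,10)$. The output layer has $3003$ free parameters, compared with $qn+1=10011$ in the proof of \cite{fang}.

\section{Proof of Main Results}

\begin{proof}[Proof of Lemma \ref{lem:block}]
Set $W_1,W_2,b_1,b_2$ to zero. Let $P$ be the $n\times n$ matrix with $Pe_i=e_{\pi(i)}$, and let $u_s\in\R^{n+q+2}$ be the coordinate vector of register $s$. In the coordinates \eqref{eq:coordinates}, define
\begin{equation}\label{eq:weights}
W^Qz=\begin{bmatrix}t-r_0\\ Pp\end{bmatrix},\qquad
W^Kz=\begin{bmatrix}r_0\\ p\end{bmatrix},\qquad
W^Vz=r_{s-1}\,u_s .
\end{equation}
These matrices have $n+2$, $n+1$ and $1$ non-zero entries respectively, each equal to $\pm1$. The scores are
\[
\langle W^Qz_i,\,W^Kz_j\rangle=t_i-1+\langle e_{\pi(i)},e_j\rangle=
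\begin{cases}
t_i, & j=\pi(i),\\
t_i-1, & j\ne\pi(i).
\end{cases}
\]
Hence $\hat m(\alpha_i)=t_i\,e_{\pi(i)}$, and \eqref{eq:attention} gives
\[
z_i'=\hat z_i=z_i+t_i\,W^Vz_{\pi(i)}=z_i+t_i\,r_{\pi(i),s-1}\,u_s. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $I$ be the set of words $w=(w_1,\dots,w_q)$ of integers with $1\le w_1\le\dots\le w_q\le d$. There are $n=\binom{d+q-1}{q}\le d^q$ of them. Let row $w$ of $F$ be the $w_1$-th coordinate vector of $\R^d$, and let $\pi$ be the left shift padded with $d$:
\[
t_w=x_{w_1},\qquad \pi(w)=(w_2,\dots,w_q,d)\in I.
\]
For $s=1,\dots,q$, take as the $s$-th block the one given by Lemma \ref{lem:block} for $\pi$ and $s$. We claim that, once $s$ blocks have been applied,
\begin{equation}\label{eq:monomial}
r_{w,s}=x_{w_1}x_{w_2}\cdots x_{w_s}\qquad\text{for all }w\in I.
\end{equation}
For $s=0$ both sides equal $1$. For $s\ge1$, register $s$ starts at $0$ and is changed only by block $s$. The first $s-1$ letters of $\pi(w)$ are $w_2,\dots,w_s$, so by induction this block writes
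\[
r_{w,s}=t_w\,r_{\pi(w),s-1}=x_{w_1}\cdot(x_{w_2}\cdots x_{w_s}).
\]
This proves \eqref{eq:monomial}, and later blocks leave these values in place.

Every non-constant monomial of degree at most $q$ is uniquely of the form $x_{k_1}\cdots x_{k_s}$ with $1\le s\le q$ and $k_1\le\dots\le k_s$. By \eqref{eq:monomial}, it appears in $\mathcal{T}^q(x)$ as register $s$ of the word $(k_1,\dots,k_s,d,\dots,d)$. Put its coefficient in $Q$ at that position of $\beta$, set the other entries of $\beta$ to $0$, and let $b=Q(0)$. Then $\mathcal{C}^q(x)=Q(x)$ for all $x\in\R^d$.

Only these $\binom{d+q}{q}$ coefficients depend on $Q$. They occupy $b$ and distinct positions among the $qn$ registers $r_{w,s}$ with $s\ge1$, so there are at most $qn+1$ of them. Adding the entries of $F$ and of the blocks, the model has at most
\[
n+q(2n+4)+(qn+1)=n+3qn+4q+1
\]
non-zero entries. Both strict inequalities in the theorem follow from $n\le d^q$.
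\end{proof}

\section{Conclusion}

We have derived the theorem of Fang, Ouyang, Zhou and Cheng from the identity $x_{w_1}\cdots x_{w_s}=x_{w_1}\cdot(x_{w_2}\cdots x_{w_s})$. The attention score supplies the first factor, the value supplies the second, and the positional code says where to find it. The resulting model is no larger than the original one and is exact on the whole space.

Like the original proof, ours relies on an attention rule that retains the size of the largest score, and it does not apply to softmax. We have also kept the original depth and number of tokens. It would be interesting to determine the best trade-off between these two quantities for a single head.

\begin{thebibliography}{10}

\bibitem{debruijn}
N.~G. de~Bruijn.
A combinatorial problem.
\emph{Proc. Koninklijke Nederlandse Akademie van Wetenschappen}, 49:758--764, 1946.

\bibitem{fang}
Z.~Fang, Y.~Ouyang, D.-X. Zhou, and G.~Cheng.
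Attention enables zero approximation error.
arXiv:2202.12166, 2022.

\bibitem{gks}
I.~Gurevych, M.~Kohler, and G.~G. \c{S}ahin.
On the rate of convergence of a classifier based on a Transformer encoder.
arXiv:2111.14574, 2021.

\bibitem{havrilla}
A.~Havrilla and W.~Liao.
Understanding scaling laws with statistical and approximation theory for transformer neural networks on intrinsically low-dimensional data.
arXiv:2411.06646, 2024.

\bibitem{hsu}
A.~Hsu, Z.~Shen, W.~Liao, and R.~Lai.
Understanding in-context learning for nonlinear regression with transformers: Attention as featurizer.
arXiv:2605.05176, 2026.

\bibitem{jiao}
Y.~Jiao, Y.~Lai, Y.~Wang, and B.~Yan.
Convergence analysis of flow matching in latent space with transformers.
arXiv:2404.02538, 2024.

\bibitem{lai}
Z.~Lai, L.-H. Lim, and Y.~Liu.
Attention is a smoothed cubic spline.
arXiv:2408.09624, 2024.

\bibitem{vaswani}
A.~Vaswani, N.~Shazeer, N.~Parmar, J.~Uszkoreit, L.~Jones, A.~N. Gomez, {\L}.~Kaiser, and I.~Polosukhin.
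Attention is all you need.
In \emph{Advances in Neural Information Processing Systems 30}, 2017.

\bibitem{yun}
C.~Yun, S.~Bhojanapalli, A.~S. Rawat, S.~J. Reddi, and S.~Kumar.
Are transformers universal approximators of sequence-to-sequence functions?
In \emph{International Conference on Learning Representations}, 2020.

\bibitem{zhou}
D.-X. Zhou.
Deep distributed convolutional neural networks: Universality.
\emph{Analysis and Applications}, 16(6):895--919, 2018.

\end{thebibliography}

\end{document}
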